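# Limits of Identifiability of Deep Polynomial Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The localization theorem of Usevich, Borsoi, Dérand and Clausel reduces the generic identifiability of a deep polynomial neural network (PNN) to that of two-layer blocks. It does not cover specific weights, and it does not compare different formats. We prove a universality theorem showing that it cannot be extended in either direction. For any depth $L\ge3$ and any activation degrees, every nonempty affine algebraic set occurs as the set of inequivalent representations of one function, although all proper subnetworks of these representations are unique. Moreover, up to translation, every finite antichain of width vectors occurs as the set of minimal formats to which a network can be pruned, with a unique representation in each. This answers a question of the same authors. Our formats have nearly constant width and satisfy the hypotheses of the localization theorem. We also give an explicit complex example of two unique representations of one function whose sizes differ by an arbitrarily large factor.

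## 1 Introduction

Feedforward networks with monomial activations, known as *polynomial neural networks* (PNNs), are a model of deep learning that can be studied with algebraic tools [2]. A two-layer PNN is a partially symmetric tensor decomposition. A unique decomposition of a tensor is also its only shortest one, so its neurons are intrinsic to the function. One would like to interpret the neurons of deep networks in the same way.

Usevich, Borsoi, Dérand and Clausel [1] proved a *localization theorem*, which derives the finite identifiability of a generic deep PNN from conditions on two-layer blocks. Their paper points to two ways in which this result might be strengthened.

The first concerns *specific weights*. An earlier version of [1] claimed that a network is unique whenever its two-layer subnetworks are. The claim was withdrawn, and [1, Example 41] refutes it with two inequivalent quadratic networks of width two. This leaves room for weaker statements. The number of representations might still be finite, the failure might be special to low degrees, or it might disappear when longer subnetworks are inspected.

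The second concerns *different formats*. It is asked in [1, Section 5] when two identifiable architectures can represent the same function, and in particular whether a network can be pruned to two identifiable representations with incomparable widths. This cannot happen with one hidden layer.

### 1.1 Our contribution

We show that one can prescribe, simultaneously, the minimal formats to which a network can be pruned and the set of representations in each of them (Theorem 4). Up to a common translation, the formats can be any finite antichain. The sets of representations can be any nonempty affine algebraic sets. All proper subnetworks remain unique. This rules out the three weaker statements above and answers the pruning question, for every depth $L\ge 3$ and all degrees.

The construction uses a large network, the *scaffold*, next to which any one of a family of small networks, the *options*, can be installed. The scaffold computes the difference between the outputs of any two options, so every option yields the same function. The main work is to exclude all other representations.

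We also show, by an explicit example over $\mathbb C$, that a unique network can be arbitrarily far from the smallest one (Theorem 8).

### 1.2 Related works

**Identifiability of PNNs:** Generic results for high degrees were obtained in [3]. They were improved to linear degree bounds in [1], and to global identifiability under these bounds, for several outputs, in [4]. When the degree is large compared to the widths, every network without inactive or redundant neurons is unique [3, 5]. We fix the degrees and let the widths grow. The closest result that we know in this regime is [1, Example 41].

**Minimal architectures:** Dao and Rodriguez [6] study the minimal formats whose neurovariety fills the ambient space, and find many incomparable ones. Their results do not concern the uniqueness of a given function. For ReLU networks, minimal but non-identifiable parameters are constructed in [7].

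**Universality theorems:** Our main statement is modeled on Mnëv's theorem [8]. Arbitrary polynomial systems have been encoded in tensor rank problems [9, 10], which are questions about a single block. In our networks every block is unique, and the ambiguity comes from composition alone.

## 2 Setup and background

### 2.1 Networks and their representations

Let $\mathbb F=\mathbb R$ or $\mathbb C$. Fix degrees $r_1,\dots,r_h\ge2$, and put $L=h+1$, $R_0=1$ and $R_\ell=r_1\cdots r_\ell$.

**Definition 1 (Network).** A network of *format* $\mathbf d=(d_0,\dots,d_L)$ is a tuple $\mathbf w=(W_1,\dots,W_L)$ with $W_\ell\in\mathbb F^{d_\ell\times d_{\ell-1}}$. It *represents* the polynomial vector
$$W_L\circ\rho_{r_h}\circ W_{h}\circ\cdots\circ\rho_{r_1}\circ W_1,$$
where $\rho_r$ is the entrywise $r$-th power. The *neurons* of layer $\ell\le h$ are the entries of $W_\ell\circ\cdots\circ\rho_{r_1}\circ W_1$, which are forms of degree $R_{\ell-1}$. Their $r_\ell$-th powers are the *features* of the layer.

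**Definition 2 (Uniqueness).** Two networks are *equivalent* if they differ by permuting and rescaling hidden neurons, with the compensating change of outgoing weights. A network is *unique* if every network of the same format representing the same function is equivalent to it. A *proper subnetwork* is a network $(W_i,\dots,W_j)$ with $i<j$ and $(i,j)\ne(1,L)$.

For $a\in\mathbb Z^h$, the format $\mathbf d+a$ is obtained by adding $a$ to the hidden widths. Vectors are compared entrywise, and an *antichain* is a set of pairwise incomparable vectors.

### 2.2 Known sufficient conditions

**Proposition 3** ([1, Theorem 11, Propositions 12 and 35]).

(a) *If $d_0,\dots,d_h\ge2$ and*
$$r_\ell\ge\frac{2d_\ell-\min(d_\ell,d_{\ell+1})}{\min(d_0,\dots,d_\ell)-1}\qquad(1\le\ell\le h),\tag{1}$$
*then the function of a generic network of format $\mathbf d$ has finitely many inequivalent representations in that format.*

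(b) *A two-layer network is unique if $W_1^{\mathsf T}$ and $W_2$ have Kruskal ranks $k_1\ge2$ and $k_2\ge1$ with $r_1(k_1-1)\ge2d_1-k_2$.*

Here the Kruskal rank is the largest $k$ such that any $k$ columns are linearly independent.

## 3 Main results

### 3.1 The universality theorem

A representation padded with an unused neuron is never unique. Hence the formats in which a given function is unique form an antichain. Our main result shows that any antichain can occur.

**Theorem 4 (Universality theorem).** *Let $L\ge3$, $r_1,\dots,r_h\ge2$, $\varepsilon>0$ and $\omega\in\mathbb N$. Let $\mathcal A\subset\{0,\dots,\omega\}^h$ be a nonempty antichain, and for each $a\in\mathcal A$ let $Y_a$ be a nonempty algebraic subset of an affine space over $\mathbb F$. There exist a format $\mathbf d$ and a polynomial vector $\mathbf p$ over $\mathbb F$ with the following properties.*

1. *For every integer vector $a'\le(\omega,\dots,\omega)$, the function $\mathbf p$ has a representation of format $\mathbf d+a'$ if and only if $a'\ge a$ for some $a\in\mathcal A$.*
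2. *For each $a\in\mathcal A$, a polynomial map $y\mapsto\mathbf w_a(y)$ induces a bijection from $Y_a$ to the equivalence classes of representations of $\mathbf p$ of format $\mathbf d+a$. The point $y$ is a linear function of the first weight matrix of $\mathbf w_a(y)$.*
3. *Every proper subnetwork of every $\mathbf w_a(y)$ is unique.*
4. *Each format $\mathbf d+a'$ with $a'\in\{0,\dots,\omega\}^h$ satisfies (1), and its widths are within a factor $1+\varepsilon$ of each other.*

### 3.2 Implications for uniqueness and pruning

Taking a single format gives the following.

**Corollary 5 (Uniqueness does not localize).** *For every $L\ge3$ and all degrees, there are networks whose format satisfies (1), whose proper subnetworks are all unique, and whose function has any prescribed positive finite number of inequivalent representations. There are also such networks with a family of inequivalent representations of any prescribed dimension.*

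Taking each $Y_a$ to be a point, with $\mathcal A$ the set of $0/1$ vectors having $\lfloor h/2\rfloor$ ones, answers the pruning question. Here pruning means passing to a representation of the same function in a smaller format.

**Corollary 6 (Incomparable prunings).** *For every $L\ge3$ and all degrees, some network can be pruned to exactly $\binom h{\lfloor h/2\rfloor}$ minimal formats, and the representation in each of them is unique.*

**Remark 7.** For $L=3$, Corollary 6 gives unique representations with hidden widths $(d_1,d_2+1)$ and $(d_1+1,d_2)$. This is the pattern suggested in [1, Section 5], at larger widths.

### 3.3 Unique representations of very different sizes

The formats in Theorem 4 are large and close to each other. The next example is small and explicit.

**Theorem 8 (Uniqueness does not bound the size).** *Let $\mathbb F=\mathbb C$ and $(r_1,r_2)=(2,2m)$ with $m>30$. Put*
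$$F(x,y)=(m+1)\binom{2m}{m}(xy)^{2m}-(x^2+y^2)^{2m}.$$
*The function $(F(x,y),F(z,y))$ has a unique representation of format $(3,4,4,2)$ and a unique representation of format $(3,3,2m,2)$. Both formats satisfy (1).*

## 4 Proofs and main tools

This section proves Theorem 4. The technical lemmas and Theorem 8 are proved in the appendices.

Let $\mathcal H_R$ be the space of complex forms of degree $R$ in $n$ variables $x$, and let $N_R=\dim\mathcal H_R=\Theta(n^R)$. We write $\langle\cdot\rangle$ for the complex span. For spaces of forms, $UU'$ is the span of all products and $U^r$ is the $r$-fold product, which is spanned by the powers $u^r$ with $u\in U$. A *general* choice avoids a prescribed proper Zariski-closed set.

### 4.1 Wide layers with prescribed relations

Call a subspace $B\subset\mathcal H_R$ *$r$-rich* if $\dim B\ge N_R/2$ and $B^r=\mathcal H_{rR}$.

**Lemma 9 (Rich layers).** *Let $T=2\max_\ell r_\ell$ divide $n$. In a general network with $n$ inputs and widths $N_{R_\ell}-\binom{n/T}{R_\ell}$ for $1\le\ell<h$, the features of each such layer $\ell$ form a basis of an $r_{\ell+1}$-rich space.*

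Part (a) of the next result is a variant of the trisecant lemma (see [11]). Part (b) is the main tool. It plants a given space $\Delta$ in the span of a layer without creating other coincidences.

**Proposition 10 (Planting).** *Fix $R,K\ge1$ and $r\ge2$, put $\kappa=2^{rR+3}K$, and let $n$ be large in terms of $R,r,K$. Let $B\subset\mathcal H_R$ be $r$-rich, and let $\Sigma\subset\mathcal H_{rR}$ be constructible of dimension at most $KN_R$.*

(a) *If $\mathcal B$ is a general family of fewer than $N_{rR}-KN_R$ elements of $B$, then every vector $c$ with $\sum_{b\in\mathcal B}c_bb^r\in\Sigma$ has fewer than $\kappa$ nonzero entries.*

(b) *Let $\Delta\subset\mathcal H_{rR}$ be a subspace with $\dim\Delta\le K$ and $\Sigma+\Delta=\Sigma$. There exist a family $\mathcal B$ of at least $\dim B+\dim\Delta$ elements of $B$ and a subspace $\Lambda\subset\mathbb C^{\mathcal B}$ such that:*

- *the map $c\mapsto\sum c_bb^r$ sends $\Lambda$ isomorphically onto $\Delta$;*
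- *every $c$ with $\sum c_bb^r\in\Sigma$ is congruent modulo $\Lambda$ to a vector with fewer than $\kappa$ nonzero entries.*

*All subfamilies of size at most $\dim B$ can be taken general. If $B$ and $\Delta$ are defined over $\mathbb F$, then $\mathcal B$ can be chosen over $\mathbb F$.*

### 4.2 Short sums of powers

The *strength* of a form is the least number of products of two forms of positive degree that sum to it. It is infinite for a nonzero linear form. The *collective strength* of a list is the least strength of a nontrivial linear combination of members of equal degree. The following is a standard consequence of the work of Ananyan and Hochster [12].

**Lemma 11 (Small subalgebras).** *For all $m,R$ there is $\sigma$ with the following property. Let $q$ and $u$ be lists of at most $m$ forms of degrees between $1$ and $R$, in any number of variables, and let $q$ have collective strength at least $\sigma$. Then $q$ extends to a list of algebraically independent forms generating an algebra that contains $u$.*

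To equalize the widths we use further variables $z_1,\dots,z_M$. Put $C(s,R)=s(s+1)(s+2)(1+sR)$.

**Lemma 12 (Padding).** *Let $r\ge2$, and let $u_1,\dots,u_s$ be forms of degree $R$ in $(x,z)$. Below, $\beta\in\mathcal H_{rR}$ and $\zeta=\sum_j\zeta_jz_j^{rR}$.*

(a) *If $\sum_ic_iu_i^r=\beta+\zeta$, then $\zeta$ has at most $s$ terms.*

(b) *There is a set $I$ of at most $C(s,R)$ indices, depending only on the $u_i$, with the following property. If $u\ne0$, $u^r=\sum_ic_iu_i^r+\beta+\zeta$, and $\zeta_j\ne0$ for some $j\notin I$, then $u$ is proportional to $z_j^R$.*

If $U$ has a basis of algebraically independent forms of equal degree, then $U^r\cong\operatorname{Sym}^rU$. For $\gamma\in U^r$, let $\operatorname{ess}\gamma\subset U$ be the span of its partial derivatives of order $r-1$ with respect to that basis. This is the smallest subspace $U'$ with $\gamma\in U'^r$. For a sum of forms in disjoint parts of the basis, it is the direct sum of the corresponding spaces.

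### 4.3 The construction

Translate $\mathcal A$ and the box $\{0,\dots,\omega\}^h$ by the vector $(\ell(\omega+4))_{\ell=1}^h$, which is absorbed into $\mathbf d$. All entries are then at most $k=h(\omega+4)+\omega$, and every $a\in\mathcal A$ satisfies
$$1\le a_1\le\dots\le a_h,\qquad a_h\ge k/2+4.\tag{2}$$
Choose equations over $\mathbb F$, of degree at most some $D\ge1$, for all the $Y_a$. From now on $Y_a$ denotes their complex solution set. Put $K_h=k$ and $K_{\ell-1}=K_\ell+C(K_\ell,R_{\ell-1})$.

Starting from $B_0=\mathcal H_1$, we build the layers $\ell=1,\dots,h$ in turn, making all choices over $\mathbb F$.

**Options.** Let $\mu$ run over a monomial basis, containing $1$, of the polynomial functions of degree at most $DR_{\ell-1}$ on $Y_a$. For $1\le j\le a_\ell$ and $y\in Y_a$, set
$$e^a_{\ell j}(y)=e^a_{\ell-1,j}(y)^{r_{\ell-1}}+\sum_\mu\mu(y)\beta^a_{\ell j\mu},\tag{3}$$
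with general $\beta^a_{\ell j\mu}\in B_{\ell-1}$. The first term is omitted if $\ell=1$ or $j>a_{\ell-1}$. Expand $e^a_{\ell j}(y)=\sum_\mu\mu(y)e^a_{\ell j\mu}$. Let $\mathcal E_\ell$ be the list of all the coefficients $e^a_{\ell j\mu}$, and put $U_\ell=\langle\mathcal E_\ell\rangle$.

In the last hidden layer, define
$$g^a_1(y)=\sum_je^a_{hj}(y)^{r_h},\qquad g^a_2(y)=\sum_jj\,e^a_{hj}(y)^{r_h}.$$
Let $(\gamma_1^0,\gamma_2^0)$ be one such pair, taken at a point over $\mathbb F$. Let $\Delta_h\subset U_h^{r_h}$ be the span of all the differences $g^a_i(y)-\gamma^0_i$. For $\ell<h$, put $\Delta_\ell=0$.

**Scaffold.** Define
$$\Sigma_\ell=U_\ell^{r_\ell}+\{u_0^{r_\ell}+\dots+u_{K_0}^{r_\ell}:u_i\in\mathcal H_{R_{\ell-1}}\}.$$
The sizes $|\mathcal E_\ell|$ do not depend on $n$. So there is a $K$, independent of $n$, with $\dim\Sigma_\ell\le KN_{R_{\ell-1}}$ and $\dim\Delta_h\le K$.

For $\ell<h$, let $\mathcal B_\ell$ be a general family in $B_{\ell-1}$ of the size given in Lemma 9. For large $n$, it spans $B_{\ell-1}$ and Proposition 10(a) applies to it. For $\ell=h$, take $\mathcal B_h$ from Proposition 10(b), with any $\dim B_{h-1}$ members linearly independent. Put $B_\ell=\langle b^{r_\ell}:b\in\mathcal B_\ell\rangle$, so that $\Delta_h\subset B_h$.

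Let $\kappa$ be the largest of the constants in these applications of Proposition 10. Take $\sigma$ from Lemma 11 for $m=\max_\ell|\mathcal E_\ell|+\kappa+K_0+1$ and $R=R_h$. For large $n$ we can also require:

> (S) For every $J\subset\mathcal B_\ell$ with $|J|\le\kappa$, the list $\mathcal E_\ell\cup J$ has collective strength at least $\sigma$. In particular, it is algebraically independent.

Indeed, put $R=R_{\ell-1}$. The forms of degree $R$ and strength below $\sigma$ form a set of dimension $O(n^{R-1})$. Our list consists of boundedly many general elements of translates of $B_{\ell-1}$. A fixed nontrivial combination therefore has low strength only in codimension at least $N_R/2-O(n^{R-1})$, which exceeds the number of its coefficients.

**The networks.** The inputs are $(x,z)$. Layer $\ell$ of $\mathbf w_a(y)$ has the neurons
$$b\ \ (b\in\mathcal B_\ell),\qquad e^a_{\ell j}(y)\ \ (j\le a_\ell),\qquad z_j^{R_{\ell-1}}\ \ (j\le M).$$
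Its width is $M+|\mathcal B_\ell|+a_\ell$. Put $Z_\ell=\langle z_j^{R_\ell}:j\le M\rangle$. The function is
$$\mathbf p=\big((b^{r_h})_{b\in\mathcal B_h},\ (z_j^{R_h})_{j\le M},\ \gamma^0_1,\ \gamma^0_2\big).$$
By (3), each neuron is a combination of the features of the preceding layer. Also $\gamma^0_i\in g^a_i(y)+B_h$. Hence $\mathbf w_a(y)$ represents $\mathbf p$, with weights that can be taken polynomial in $y$. No earlier choice depends on $M$, so part 4 of Theorem 4 holds for large $M$.

### 4.4 Rigidity of the layers

In this subsection, $r=r_\ell$ and $R=R_{\ell-1}$.

**Lemma 13.** *Let $u_1,\dots,u_s$ be forms of degree $R$ in $(x,z)$, with $s\le K_0+1$. Suppose that*
$$\sum_ic_iu_i^r=\gamma+\beta+\zeta,\qquad\gamma\in U_\ell^r,\quad\beta\in B_\ell,\quad\zeta\in Z_\ell.$$
*Then $\beta=\delta+\sum_{b\in J}c_bb^r$ for some $\delta\in\Delta_\ell$, some $J\subset\mathcal B_\ell$ with $|J|<\kappa$, and nonzero $c_b$. Moreover,*
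$$\operatorname{ess}(\gamma+\delta)\oplus\langle J\rangle\subset\langle u_1,\dots,u_s\rangle.$$

*Proof.* Setting $z=0$ shows that $\beta\in\Sigma_\ell$, so Proposition 10 gives the expression for $\beta$. By Lemma 12(a), $\zeta$ involves at most $s$ variables. By (S), Lemma 11 applies to the list $q$ formed by these variables and $\mathcal E_\ell\cup J$. In the resulting polynomial algebra, the derivative of $u_i$ with respect to a member of $\mathcal E_\ell\cup J$ is a constant, since both have degree $R$. Differentiating the identity $r-1$ times with respect to such members gives the inclusion. ∎

The next lemma says that $\Delta_h$ offers no inexpensive alternative to the options.

**Lemma 14.**

(a) *If $\gamma_i\in\gamma_i^0+\Delta_h$ for $i=1,2$ and $\dim(\operatorname{ess}\gamma_1+\operatorname{ess}\gamma_2)\le k$, then $(\gamma_1,\gamma_2)=(g_1^a(y),g_2^a(y))$ for some $a\in\mathcal A$ and $y\in Y_a$.*

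(b) *If $\gamma=\sum_jc_je^a_{hj}(y)^{r_h}$, $\delta\in\Delta_h$ and $\dim\operatorname{ess}(\gamma+\delta)\le1$, then $\delta=0$.*

**Lemma 15.** *The features of layer $\ell$ of $\mathbf w_a(y)$ are linearly independent, and every $r$-th power in their span is a multiple of one of them.*

*Proof.* By Proposition 10 and (S), a linear relation among the $b^r$ lies in $\Lambda$, where $\Lambda=0$ for $\ell<h$. It is therefore trivial.

Now let $u^r=\gamma+\beta+\zeta$ with $\gamma=\sum_jc_je^a_{\ell j}(y)^r$. If $\zeta\ne0$, then $u\neq0$, and Lemma 12(b) with $s=0$ shows that $u$ is proportional to some $z_j^R$. If $\zeta=0$, Lemma 13 gives
$$\dim\operatorname{ess}(\gamma+\delta)+|J|\le\dim\langle u\rangle\le1.$$
We have $\delta=0$, by Lemma 14(b) when $\ell=h$. So $\gamma+\beta$ has at most $\dim\langle u\rangle$ nonzero coefficients. Taking $u=0$ and $u\ne0$ gives the two claims. ∎

### 4.5 Proof of the main result

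Let $\mathbf w'$ be any complex representation of $\mathbf p$ with hidden widths $M+|\mathcal B_\ell|+a'_\ell$, where $a'_\ell\le k$. Let $V_\ell$ be the span of its features in layer $\ell$, and let $V_0$ be the space of linear forms. Its neurons in layer $\ell$ lie in $V_{\ell-1}$.

**Step 1: the scaffold is present.** We show by downward induction that $V_\ell$ contains $B_\ell$ and all but at most $K_\ell-k$ of the $z_j^{R_\ell}$. For $\ell=h$, these are spanned by the outputs.

Assume the claim for some $\ell\ge1$, and let $Z'_\ell$ be spanned by the $z_j^{R_\ell}$ lying in $V_\ell$. Choose neurons $u_1,\dots,u_s$ of $\mathbf w'$ whose features form a basis of $V_\ell$ modulo $B_\ell\oplus Z'_\ell$. Then
$$V_\ell=\langle u_1^{r_\ell},\dots,u_s^{r_\ell}\rangle\oplus B_\ell\oplus Z'_\ell,\qquad s\le K_\ell.\tag{4}$$
For each neuron $u$ of this layer, write $u^{r_\ell}=\sum_ic_iu_i^{r_\ell}+\beta_u+\zeta_u$ accordingly. The $\beta_u$ span $B_\ell$, and the $\zeta_u$ span $Z'_\ell$.

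By Lemma 13, each $\beta_u$ is, modulo $\Delta_\ell$, a combination of powers of members of $\mathcal B_\ell\cap V_{\ell-1}$. So all but at most $\dim\Delta_\ell$ members of $\mathcal B_\ell$ lie in $V_{\ell-1}$, and these span $B_{\ell-1}$. By Lemma 12(b), $z_j^{R_{\ell-1}}\in V_{\ell-1}$ for all but at most $C(K_\ell,R_{\ell-1})$ of the indices occurring in $Z'_\ell$. This proves the claim for $\ell-1$.

**Step 2: some option is present.** Use (4) for $\ell=h$, where $Z'_h=Z_h$ and $s\le a'_h\le k$. Since $\gamma_i^0\in V_h$, we have
$$\sum_jc_{ij}u_j^{r_h}=\gamma^0_i+\beta_i+\zeta_i\qquad(i=1,2).\tag{5}$$
Let $\delta_i$ and $J_i$ be given by Lemma 13. By Lemma 14(a), $\gamma_i^0+\delta_i=g_i^a(y)$ for some $a$ and $y$. Hence the $a_h$ independent forms $e^a_{hj}(y)$ lie in $\langle u_1,\dots,u_s\rangle\subset V_{h-1}$, and $a'_h\ge a_h$.

Suppose that $1\le\ell<h$ and that all the $e^a_{\ell+1,j}(y)$ lie in $V_\ell$. By (2), (3) and Step 1, so do all the $e^a_{\ell j}(y)^{r_\ell}$. Then (4) and Lemma 13 give $e^a_{\ell j}(y)\in V_{\ell-1}$. By induction, each $V_\ell$ with $1\le\ell<h$ contains the $|\mathcal B_\ell|+a_\ell$ independent features of $\mathbf w_a(y)$ that depend only on $x$.

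These features vanish when $x=0$. The restriction of $V_\ell$ to $x=0$ has no common zero other than $z=0$, because the outputs include all the $z_j^{R_h}$. It therefore has dimension at least $M$. Thus $\dim V_\ell\ge M+|\mathcal B_\ell|+a_\ell$, and $a'\ge a$. Conversely, every $a'\ge a$ is realized by adding zero neurons. This proves part 1.

**Step 3: the case of equality.** Let $a'\in\mathcal A$. Then $a'=a$, because $\mathcal A$ is an antichain. In (5) we now have $s=a_h$ and $\langle u_j\rangle_j=\langle e^a_{hj}(y)\rangle_j$. It follows that $\zeta_i=0$, and that $J_i=\emptyset$ by (S).

So (5) decomposes $(g_1^a(y),g_2^a(y))$ into $a_h$ powers of linear forms in the independent variables $e^a_{hj}(y)$. The defining decomposition has Kruskal ranks $a_h$ and $2$, and is unique by Proposition 3(b). Hence $V_h$ is the span of the features of $\mathbf w_a(y)$ in layer $h$.

Whenever the two networks have the same feature span in layer $\ell$, Lemma 15 shows that their neurons in that layer agree up to order and scaling. The neurons of $\mathbf w_a(y)$ span its preceding feature space. That space is thus contained in $V_{\ell-1}$, and equal to it by dimension. By induction the neurons agree in all layers. Since the features are independent, the neurons and $\mathbf p$ determine the weights. So $\mathbf w'$ is equivalent to $\mathbf w_a(y)$.

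By (S), the neurons of any single hidden layer, up to order and scaling, determine $y$. Also, $y$ is a linear function of $e^a_{11}(y)=\sum_\mu\mu(y)e^a_{11\mu}$. If $\mathbb F=\mathbb R$ and $\mathbf w'$ is real, then $e^a_{11}(y)$ is proportional to a real form. Its coefficient for $\mu=1$ is $1$, so $y$ is real, and then so are the scalings. This proves part 2.

**Step 4: subnetworks.** Replace a proper subnetwork $(W_i,\dots,W_j)$ of $\mathbf w_a(y)$ by another one with the same format and function. By part 2, the result is equivalent to some $\mathbf w_a(y')$. The neurons of at least one hidden layer are unchanged, so $y'=y$. The equivalence acts trivially in layers $i-1$ and $j$, since any hidden neurons there are unchanged and pairwise non-proportional. It is therefore an equivalence of the two subnetworks. This proves part 3. ∎

## 5 Discussion

The genericity assumption in the localization theorem cannot be replaced by the uniqueness of subnetworks, even if one only wants finitely many representations. Furthermore, the neurons of a unique deep network need not be intrinsic to its function. Another format, just as irreducible, may use different ones, and by Theorem 8 it may be far smaller.

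Our construction has some limitations. Its widths are very large, in part because of Lemma 11. Part 1 of Theorem 4 describes the formats below a given one, and does not exclude minimal formats that are wider in some layer. Finally, our formats are not pyramidal, and we prove that the blocks are unique without claiming that their weights satisfy Kruskal's condition.

## A roadmap to the appendices

Appendix A constructs rich layers (Lemma 9). Appendix B proves the planting result (Proposition 10). Appendix C proves Lemmas 11, 12 and 14. Appendix D proves Theorem 8 and can be read independently.

## A. Rich layers

*Proof of Lemma 9.* The conditions are Zariski open in the weights, so one complex example suffices.

Name the variables $x_{i,c}$, with *index* $i\le n/T$ and *color* $c\le T$. The *shape* of a monomial is its multiset of indices. A monomial is *pure* if it has a single color, and *mixed* otherwise. Write $\mu^{(c)}$ for the pure monomial of color $c$ with the shape of $\mu$.

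Let $Q_1=\mathcal H_1$. For $R\ge2$, let $Q_R\subset\mathcal H_R$ consist of the forms such that, in each shape without a repeated index, the coefficients of the pure monomials sum to zero. Its codimension is $\binom{n/T}R\le N_R/2$. It suffices to show, for $2\le r\le T/2$, that $Q_R^r=\mathcal H_{rR}$ and that $Q_{rR}$ is spanned by $r$-th powers of elements of $Q_R$.

Call a product $u_1\cdots u_r$ *admissible* if it lies in $Q_{rR}$ and each $u_i\in Q_R$ has a single shape. Let $P$ be the span of the admissible products.

*Mixed monomials lie in $P$.* This is clear for $R=1$. For $R\ge2$ we use induction on the largest multiplicity of a color in the monomial $\mu$. Sort its variables by color and deal them cyclically into $r$ factors $\mu_1,\dots,\mu_r$ of degree $R$. If all the factors are mixed, we are done.

Otherwise some color has multiplicity at least $r(R-1)+1>rR/2$. All pure factors have this color, so some factor is mixed. Also, $\mu$ uses at most $r$ colors. Replace each pure factor $\mu_i$ by $\mu_i-\mu_i^{(c_i)}$, with distinct colors $c_i$ not occurring in $\mu$. The resulting product contains only mixed monomials, so it is admissible. Its terms other than $\mu$ have smaller largest multiplicity, which completes the induction.

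*Pure monomials.* Given $\mu=\mu_1\cdots\mu_r$ with factors of degree $R$, take distinct colors $c,c',c_1,\dots,c_r$ and put
$$u_i=\mu_i^{(c)}+\theta_i\mu_i^{(c')}-(1+\theta_i)\mu_i^{(c_i)}\in Q_R.$$
Modulo mixed monomials, $u_1\cdots u_r=\mu^{(c)}+\theta\mu^{(c')}$, where $\theta=\prod_i\theta_i$. Taking $\theta=0$ shows that $Q_R^r=\mathcal H_{rR}$, and that $P$ contains the pure monomials with a repeated index. Taking $\theta=-1$ shows that $P$ contains all the differences $\mu^{(c)}-\mu^{(c')}$. Hence $P=Q_{rR}$.

Finally, let $u_1\cdots u_r$ be admissible. Every other monomial of degree $r$ in the $u_i$ has a repeated factor, so its shape has a repeated index. Thus $\langle u_1,\dots,u_r\rangle^r\subset Q_{rR}$. These spaces are spanned by $r$-th powers of elements of $Q_R$, and their sum is $Q_{rR}$. ∎

## B. Proof of the planting result

We use two standard facts. First, for $U\subset\mathcal H_R$ and $U'\subset\mathcal H_{R'}$,
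$$\dim UU'\ge2^{-(R+R')}\dim U\,\dim U'.\tag{6}$$
To see this, pass to leading monomials and note that a monomial of degree $R+R'$ has at most $2^{R+R'}$ divisors. Second, if a constructible set dominates an irreducible variety $X$, then it has a holomorphic section near a general point of $X$.

Put $t=\dim B^{r-1}$. Then $N_R/2\le\dim B\le t$, and $t=\Theta(n^{(r-1)R})$ by (6). The $(r-1)$-th powers of $t$ general elements of $B$ form a basis of $B^{r-1}$.

### B.1 General layers

*Proof of Proposition 10(a).* Suppose that, for general $b_1,\dots,b_m\in B$, some combination $\sum c_jb_j^r$ with all $c_j\ne0$ lies in $\Sigma$. Choose $c$ locally as a holomorphic function of $b$, and differentiate as in Terracini's lemma. Modulo $\langle b_j^r\rangle_j$, the image of the differential is $\langle b_j^{r-1}\rangle_j\,B$. Therefore
$$\dim\big(\langle b_j^{r-1}\rangle_j\,B\big)\le m+KN_R.$$
If $t\le m<N_{rR}-KN_R$, this fails because the left side equals $N_{rR}$. If $\kappa\le m\le t$, it fails for large $n$ because the left side is at least $2^{-rR-1}mN_R$ by (6). Applying this to each possible support of $c$ proves the claim. ∎

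### B.2 A lemma on pencils

**Lemma B.1.** *For large $n$, general $b_1,\dots,b_{8t}\in B$ have the following property. For every $c\in\mathbb C^{8t}$, either $4t$ of the $c_j$ are equal, or*
$$\Gamma=\big\langle(b_j^{r-1},c_jb_j^{r-1}):j\le8t\big\rangle\subset B^{r-1}\oplus B^{r-1}$$
*has dimension greater than $3t/2$.*

*Proof.* We first claim that, for a subspace $P\subset B^{r-1}$ of dimension at most $3t/4$, the set $\{b\in B:b^{r-1}\in P\}$ has codimension at least $4$. Otherwise it has a smooth point $b$ whose tangent space $B'$ has codimension at most $3$. Differentiating $b^{r-1}$ a total of $r-1$ times along the set gives
$$B'^{\,r-1}\subset P+b\,\mathcal H_{(r-2)R}.$$
Since $\dim B'^{\,r-1}\ge t-3N_{(r-2)R}$, we obtain $t/4\le4N_{(r-2)R}$. This is false for large $n$.

Let $\Gamma_j$ be the span of the first $j$ pairs, and put $P_j=\{v:(v,c_jv)\in\Gamma_{j-1}\}$. Call $j$ *accidental* if $b_j^{r-1}\in P_j$ and $\dim P_j\le3t/4$. For fixed $c$, the space $P_j$ depends only on $b_1,\dots,b_{j-1}$. By the claim, the tuples with more than $2t$ accidental indices have codimension greater than $8t$. Since $c$ has only $8t$ entries, a general tuple has at most $2t$ accidental indices for every $c$.

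At most $2t$ indices have $\Gamma_j\ne\Gamma_{j-1}$. This leaves at least $4t$ indices with $\dim P_j>3t/4$. If two of them have different values $c_j$, then the corresponding subspaces $\{(v,c_jv):v\in P_j\}$ of $\Gamma$ intersect trivially, and $\dim\Gamma>3t/2$. ∎

### B.3 Planted layers

*Proof of Proposition 10(b).* If $\Delta=0$, take $10t$ general elements and use (a). Otherwise let $\delta_1,\dots,\delta_\nu$ be a basis of $\Delta$, over $\mathbb F$ if $\Delta$ is defined over $\mathbb F$.

**The family.** Consider $\Phi(b)=\sum_{j=1}^{10t}(-1)^jb_j^r$ on tuples of elements of $B$. It vanishes at a tuple with $b_{2i-1}=b_{2i}$ general. Any $2t$ entries of this tuple include $t$ distinct general elements. Hence the differential of $\Phi$ with respect to any $2t$ entries is onto $B^{r-1}B=\mathcal H_{rR}$.

By the implicit function theorem over $\mathbb F$, a nearby tuple with the same surjectivity property is mapped to a small positive multiple of $\delta_i$. After rescaling, it is a smooth point of $\Phi^{-1}(\delta_i)$. Let $X_i$ be the irreducible component through this point. The points over $\mathbb F$ are Zariski dense in $X_i$. The projection of $X_i$ to any $8t$ entries is a submersion at this point, so it is dominant.

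Let $\mathcal B=(b_{ij})$ be a general point of $X=X_1\times\dots\times X_\nu$. Any subfamily with at most $8t$ members in each block is then general. Write combinations as
$$\sum_{i,j}(-1)^jc_{ij}b_{ij}^r,\tag{7}$$
and let $\Lambda$ correspond to the vectors $c$ that are constant on each block. It maps isomorphically onto $\Delta$.

**Many coefficients coincide.** We claim that if (7) lies in $\Sigma$, then in each block at least $4t$ of the $c_{ij}$ are equal. Otherwise there are a block $i$ and a local holomorphic function $c$ on $X$ such that (7) lies in $\Sigma$ and no $4t$ coefficients in block $i$ are equal.

Apply Lemma B.1 to the first $8t$ entries of this block. The space $\Omega=\{v:(0,v)\in\Gamma\}$ has dimension greater than $t/2$. Each $v\in\Omega$ can be written as
$$v=\sum_j\theta_jc_{ij}b_{ij}^{r-1},\qquad\text{where }\sum_j\theta_jb_{ij}^{r-1}=0.$$
For $u\in B$, the vector $\dot b_{ij}=(-1)^j\theta_ju$, with all other entries zero, is tangent to $X$. The derivative of (7) along it is $r\,vu$, modulo the span of the $10t\nu$ powers in (7). Hence
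$$2^{-rR-2}\,tN_R\le\dim\Omega B\le KN_R+10t\nu\le12Kt,$$
which is false for large $n$. This proves the claim.

**Conclusion.** Suppose that (7) lies in $\Sigma$. By the claim, subtracting an element of $\Lambda$ makes at least $4t$ coefficients vanish in each block. The new combination still lies in $\Sigma$, since $\Sigma+\Delta=\Sigma$. It is supported on a general subfamily of size at most $6tK<N_{rR}-KN_R$. By (a), it has fewer than $\kappa$ terms. ∎

## C. Proofs of the remaining lemmas

*Proof of Lemma 11.* We use the following theorem of [12], as stated in [13, Theorem 1.6]. For all $\lambda,R$ there is $\sigma_0(\lambda,R)$ such that any $\lambda$ complex forms of positive degrees at most $R$, with collective strength at least $\sigma_0(\lambda,R)$, form a regular sequence. In particular, they are algebraically independent.

Start with the list $v=u$. Suppose that $(q,v)$ has length $\lambda$ and that some nontrivial homogeneous combination has strength below $\sigma_0(\lambda,R)$. If $\sigma\ge\sigma_0(\lambda,R)$, this combination involves a member of $v$. Replace that member by the factors in a shortest decomposition of the combination. There are fewer than $2\sigma_0(\lambda,R)$ of them, all of lower degree, and the generated algebra still contains $u$.

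At each step, the vector counting the members of $v$ in degrees $R,R-1,\dots,1$ decreases lexicographically and has finitely many possible successors. By König's lemma, only finitely many such vectors can occur for given $m$ and $R$. Thus a single $\sigma$ suffices throughout, and the process ends with an algebraically independent list. ∎

*Proof of Lemma 12.* (a) Set $x$ and the variables not occurring in $\zeta$ to zero. If more than $s$ variables remain, the $u_i$ have a common nonzero root. The gradient of $\zeta$ vanishes there, which is impossible.

(b) Consider the $s\times M$ matrix $G=(\partial u_i/\partial z_j)$. Over $\mathbb C(x,z)$, repeatedly remove a basis of the remaining columns. The ranks do not increase, so among the first $(s+1)(s+2)$ rounds there are $s+2$ consecutive ones with the same rank, possibly zero. Let $I_0$ be the set of columns removed before them. Then $|I_0|\le s(s+1)(s+2)$, and the columns outside $I_0$ contain $s+2$ disjoint bases of their span. Choose a nonzero maximal minor from each basis, and let $P$ be their product. It has at most $s(s+2)R$ prime factors.

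For a prime polynomial $\pi$, consider the row space of $G$ over the fraction field of $\mathbb C[x,z]/(\pi)$. Call $j$ *$\pi$-exposed* if it is in the support of a vector of this row space with at most $s+1$ nonzero entries. These vectors span a space of dimension at most $s$, so at most $s(s+1)$ indices are $\pi$-exposed.

If $\pi\nmid P$, the $s+2$ bases remain bases modulo $\pi$. A vector of the row space that is nonzero outside $I_0$ is then nonzero on each of them. So all $\pi$-exposed indices lie in $I_0$. Consequently the set $I$ of indices exposed for some $\pi$ has at most $C(s,R)$ elements.

Now let $u$ and $j$ be as in the statement, and let $\pi$ divide $u$. By (a), $\zeta$ has at most $s+1$ terms. Differentiating the identity in $z$ shows that $\nabla\zeta$ lies in the row space of $G$ modulo $\pi$. As $j\notin I$, we get $\pi\mid z_j$. Hence $u$ is proportional to $z_j^R$. ∎

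*Proof of Lemma 14.* Put $r=r_h$, and let $A_a$ be the space of polynomial functions of degree at most $DR_{h-1}$ on $Y_a$. By (S), $U_h$ is a direct sum of blocks indexed by $(a,j)$. Each block is a copy of $A_a^*$, in which $e^a_{hj}(y)$ is the evaluation $\mathrm{ev}_y$.

A linear combination of the forms $g_i^a(y)$ is a sum of forms in the separate blocks. Its term in block $(a,j)$ is $\phi_a+j\psi_a$, where $\phi_a,\psi_a\in\langle\mathrm{ev}_y^r:y\in Y_a\rangle$. Viewing $\phi_a$ and $\psi_a$ as symmetric $r$-linear forms on $A_a$, define
$$\lambda=\sum_a\big(\phi_a(1,\dots,1),\ \psi_a(1,\dots,1)\big).$$
This linear map sends every $g_1^a(y)$ to $(1,0)$ and every $g_2^a(y)$ to $(0,1)$. It therefore vanishes on $\Delta_h$.

(a) Let $\phi_{a,i},\psi_{a,i}$ be the tensors of $\gamma_i$. The space $\operatorname{ess}\gamma_1+\operatorname{ess}\gamma_2$ is the direct sum of the spaces
$$F_{a,j}=\sum_{i=1,2}\operatorname{ess}(\phi_{a,i}+j\psi_{a,i}).$$
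If the four tensors of $a$ are not all zero, then $F_{a,j}=0$ for at most one $j$. By (2) and the dimension bound, this happens for at most one $a$. Since $\lambda(\gamma_1)\ne0$, it happens for exactly one, which we drop from the notation.

At most $k/2$ of the $F_j$ have dimension at least $2$. By (2), three of them are lines $\langle v_j\rangle$. For general $\theta$, the three tensors $\phi_1+\theta\phi_2+j(\psi_1+\theta\psi_2)$ are nonzero multiples of $v_j^r$. They satisfy a linear relation with three nonzero coefficients. Since $r\ge2$, the three $v_j$ are proportional to a single $v$, and so all four tensors are multiples of $v^r$.

The values of $\lambda$ show that $v(1)\ne0$. Normalizing $v(1)=1$, they give $\phi_1=\psi_2=v^r$ and $\phi_2=\psi_1=0$.

As $v^r$ is a combination of the $\mathrm{ev}_y^r$, the number $v(f_1)\cdots v(f_r)$ depends only on the function $f_1\cdots f_r$. Thus $v(ff')=v(f)v(f')$ whenever $f,f',ff'\in A_a$. So $v$ is evaluation at the point $y$ whose coordinates are the values of $v$ on the coordinate functions. The equations of $Y_a$ have degree at most $D$ and are zero in $A_a$, so $y\in Y_a$.

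(b) Let $\phi_{a'},\psi_{a'}$ be the tensors of $\delta$. At most one block of $\gamma+\delta$ is nonzero. Hence $\phi_{a'}=\psi_{a'}=0$ for $a'\ne a$, and $\phi_a+j\psi_a=-c_j\mathrm{ev}_y^r$ for at least two values of $j$. Both $\phi_a$ and $\psi_a$ are thus multiples of $\mathrm{ev}_y^r$. They vanish because $\lambda(\delta)=0$. ∎

## D. The explicit example

*Proof of Theorem 8.* Condition (1) is checked by substitution.

**Format $(3,4,4,2)$.** Take the neurons $x\pm y$ and $z\pm y$ in the first layer, and $xy$, $x^2+y^2$, $zy$, $z^2+y^2$ in the second.

By [14, Theorem 3], the $r$-th powers of $s$ nonzero, pairwise non-proportional polynomials are linearly independent when $r>\max\{s\binom{s-1}2,2\}$. This covers $s\le6$ and $r=2m>60$. Comparing each output with its expression in any other representation shows that the four second-layer neurons above occur there, up to scaling.

The first-layer features then span $\langle xy,\ x^2+y^2,\ zy,\ z^2+y^2\rangle$. A square $(\alpha x+\beta y+\gamma z)^2$ lies in this space exactly when $\alpha\gamma=0$ and $\beta^2=\alpha^2+\gamma^2$. This leaves only $x\pm y$ and $z\pm y$. The features in each layer are independent, so the representation is unique.

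**Format $(3,3,2m,2)$.** The classical decomposition of a monomial by roots of unity gives
$$F(x,y)=\sum_{\xi^{m+1}=1,\ \xi\ne1}\xi\,(x^2+\xi y^2)^{2m}.$$
Indeed, the sum over all $\xi$ retains only the middle term of the binomial expansion. This yields a representation with first-layer neurons $x,y,z$.

Consider any representation of this format, with first-layer neurons $l_1,l_2,l_3$. The smallest spaces of linear forms in which the two outputs can be written are $\langle x,y\rangle$ and $\langle z,y\rangle$. So the $l_i$ are independent, and both spaces are invariant under sign changes of the $l_i$. Each space is therefore spanned by two of the $l_i$. Up to order and scaling, the $l_i$ are $x+\alpha y$, $y$ and $z+\alpha'y$.

In these coordinates, the coefficient of $l_1^{4m-1}y$ in $F(x,y)$ is $4m\alpha$. It must vanish, so $\alpha=0$. Likewise $\alpha'=0$.

It remains to decompose the outputs into $2m$ powers of linear forms $u_i$ in $X=x^2$, $Y=y^2$ and $Z=z^2$. We use Sylvester's catalecticant argument. The partial derivatives of order $m$ of the two outputs span
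$$P_X=\langle(X+\xi Y)^m\rangle_{\xi\ne1}\qquad\text{and}\qquad P_Z=\langle(Z+\xi Y)^m\rangle_{\xi\ne1}.$$
The $m$-th powers of any $m+1$ pairwise non-proportional binary linear forms are independent. So neither space contains $Y^m$, and $P_X\oplus P_Z$ has dimension $2m$. It is contained in $\langle u_i^m\rangle_i$, and hence has the $u_i^m$ as a basis.

No element of $P_X\oplus P_Z$ has a monomial divisible by $XZ$. Thus each $u_i$ omits $X$ or $Z$. If it omits $Z$, then $u_i^m\in P_X$, so $u_i$ is proportional to some $X+\xi Y$. The other case is symmetric. The neurons are thus determined up to order and scaling. Their $m$-th powers are independent, hence so are their features, and the representation is unique. ∎
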